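\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inj}{\mathrm{inj}}

\title{On the Number of Nodes Needed for Maximum Likelihood Estimation\\ in Exponential Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate (MLE) of an exponential random graph model exists exactly when the observed statistics are interior to the convex support. We determine how many subgraph counts can be included before this happens for no network at all. Consider the model that counts all connected subgraphs on at most $r$ nodes, and let $g^*(r)$ be the size of the smallest network with an MLE. If $R_t$ is the number of rooted connected graphs on at most $t$ nodes, we prove that
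\[
R_t\le g^*(2t-1)\le(1+o(1))R_t,\qquad R_t\le g^*(2t)\le(6+o(1))R_t .
\]
The lower bound shows that, for $r$ slightly larger than $\sqrt{8\log_2 g}$, the MLE fails to exist for every network on $g$ nodes, sparse or dense. The upper bound is an explicit example. It shows that one network on $g$ nodes can have a finite and unique MLE in a model with more than $g^4$ parameters. We also find the least number of networks needed when disconnected subgraphs are counted too, asymptotically for even $r$ and within a factor $2+o(1)$ for odd $r$.
\end{abstract}

\section{Introduction}

This article is motivated by the use of subgraph counts to model network data. Exponential random graph (ERG) models built from edges, stars and triangles go back to \citet{FS86}, and current software offers the counts of all connected graphs, or \emph{graphlets}, on up to five nodes \citep{Y15}. Larger subgraphs describe a network more finely. They also make it easier for the MLE not to exist, which is one of the forms of degeneracy discussed by \citet{H03}.

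\citet{FRZ09} explained this form of degeneracy through the normal fan of the convex support. They showed that the directions of recession of the negative log-likelihood form the normal cone at the observed statistics. In their running example, with edges and triangles on 9 nodes, this cone is trivial at 415 of the 444 support points. They point out that such models are coarse, and that in models with many parameters the MLE is unlikely to exist if the network is sparse. This raises the question of how far their example can be refined, by adding statistics, before no interior support point is left.

Later work does not answer this question. \citet{EN11} studied the polytopes of subgraph statistics and proved that they are full-dimensional. \citet{RPF13} characterized the existence of the MLE in the $\beta$-model, which has one parameter per node. The closest results we know concern the two ends of the range. For a fixed collection of connected subgraphs, the local limit theorem of \citet{SSZ24} produces large graphs with prescribed counts, with constants that depend on the collection. When all subgraphs of all sizes are counted, \citet{LRS18} observe that the natural parameters cannot be estimated from one network. In between, for the model with all $k$ graphlets on at most $r$ nodes, elementary arguments place the least size of a network with an MLE between about $2^{r/2}=k^{o(1)}$ and $k^{1+o(1)}$. We show that it is $k^{1/4+o(1)}$, and we determine it up to a factor $1+o(1)$ for odd $r$ and $6+o(1)$ for even $r$.

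Our lower bound is short, and it applies a known device: a sum of squares of rooted subgraph counts that vanishes on a given graph. It rests on the positivity and low rank of the connection matrices of \citet{FLS07}; see also \citet{Raz07} and \citet{LS08}. It is an analogue of the bound of \citet{Rao47} for orthogonal arrays. Our main contribution is an example that attains the bound. A count of degrees of freedom does not suggest that such an example exists, because it has far fewer dyads than the model has parameters. The construction uses signed subgraph counts in the spirit of \citet{J94}, inner product graphs over $\mathbb{F}_2$ as substitutes for random graphs \citep[cf.][]{CGW89}, and disjoint unions and blow-ups as in \citet{ELS79}. Its last step amounts to exhibiting a set of uniqueness in the sense of \citet{BBS19}.

Section \ref{sec:theory} introduces the models, states the main result and draws its consequences. Section \ref{sec:example} describes the example and applies it to samples of networks. Section \ref{sec:disc} lists what remains open. The proofs are in Appendix A, and the lemmas on signed counts that they use are in Appendix B.

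Our notation is as follows. Graphs are finite and simple, $|H|$ is the number of nodes of $H$, and $\emptyset$ is the graph with no nodes. We write $H[B]$ for the subgraph induced by $B$, $H-B$ for the one induced by the other nodes, and $\sqcup$ for disjoint union. The set of graphs on $\{1,\ldots,g\}$ is $\G_g$. Logarithms are in base 2, $(j)_i=j(j-1)\cdots(j-i+1)$, and $a\sim b$ means $a/b\to1$.

\section{Existence of the MLE in Graphlet Models}\label{sec:theory}

\subsection{Settings}

Let $T_H(x)$ be the number of subgraphs of $x$ isomorphic to $H$. Let $T(x)$ be the vector of these counts as $H$ ranges over the $k=k_r$ non-isomorphic connected graphs with $2\le|H|\le r$. For $g\ge r\ge 2$, the \emph{graphlet model of order $r$} is
\[
q_\theta(x)=\exp\{\langle T(x),\theta\rangle-\psi(\theta)\},\qquad x\in\G_g,\quad\theta\in\mathbb{R}^k .
\]
For $r=3$ the statistics are the numbers of edges, 2-stars and triangles. Counting induced copies gives the same model, since the two kinds of counts are related by an invertible triangular matrix. Because the subgraphs are connected,
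\begin{equation}\label{eq:add}
T(x\sqcup y)=T(x)+T(y).
\end{equation}
The convex support is $\PP_{g,r}=\mathrm{convhull}\,T(\G_g)$. It is full-dimensional by the following standard fact, in which $T_\emptyset=1$.

\begin{lemma}\label{lem:indep}
If $g\ge r$, the functions $T_H$, where $H$ has at most $r$ nodes and no isolated node, are linearly independent on $\G_g$.
\end{lemma}

The MLE based on $x$ exists, and is then unique, if and only if $T(x)$ is in the interior of $\PP_{g,r}$ \citep[Theorem 9.13]{BN78}. In that case we say that $x$ \emph{has an MLE}. Equivalently, the normal cone
\[
N(x)=\{d\in\mathbb{R}^k\colon\langle d,T(x)\rangle\ge\langle d,T(y)\rangle\text{ for all }y\in\G_g\}
\]
is $\{0\}$. In general, the extended MLE of $\theta$ is determined only modulo the linear span of $N(x)$ \citep[Lemma 2.2]{FRZ09}. Thus $\dim N(x)$ is the number of parameters that cannot be estimated.

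\begin{definition}
The threshold $g^*(r)$ is the least $g\ge r$ such that some $x\in\G_g$ has an MLE in the graphlet model of order $r$.
\end{definition}

Adding an isolated node does not change $T$, so $\PP_{g,r}\subseteq\PP_{g+1,r}$. Hence some graph on $g$ nodes has an MLE for every $g\ge g^*(r)$.

\subsection{Rooted Counts and Normal Cones}

Let $R_t$ be the number of connected graphs with at most $t$ nodes and one distinguished node, the root, up to root-preserving isomorphism. Apart from the single node, these are the graphlet orbits of \citet{P07}; for instance, $R_4=16$ and $R_5=74$. Let $R'_t$ count those that have exactly $t$ nodes and remain connected when the root is deleted. Let $u_t$ be the number of non-isomorphic graphs on $t$ nodes, with $u_0=1$.

We use two classical facts: $u_t\sim2^{\binom t2}/t!$, and almost all labeled graphs are connected \citep[Chapter 9]{HP73}. They give
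\[
(1-o(1))\frac{2^{\binom t2}}{(t-1)!}\le R'_t\le R_t\le\sum_{j\le t}ju_j ,
\]
and therefore
\begin{equation}\label{eq:count}
R'_t\sim R_t\sim tu_t\sim2^{t-1}u_{t-1}\sim\frac{2^{\binom t2}}{(t-1)!}.
\end{equation}
In the same way, $k_r\sim u_r$.

For a rooted graph $H$ and a node $v$ of $x$, let $\inj_v(H,x)$ be the number of injective edge-preserving maps from $H$ to $x$ that send the root to $v$. Collect these numbers in a vector $z_v(x)\in\mathbb{R}^{R_t}$.

\begin{lemma}\label{lem:rank}
Let $t\ge2$, $g\ge r\ge2t-1$ and $x\in\G_g$. If $z_1(x),\ldots,z_g(x)$ do not span $\mathbb{R}^{R_t}$, then $x$ has no MLE. Furthermore, if $g<R'_t$, then
\[
\dim N(x)\ge\binom{R'_t-g+1}{2}.
\]
\end{lemma}

\subsection{Main result}

Lemma \ref{lem:rank} uses very special normal vectors, and it involves only $R_t=k^{1/4+o(1)}$ rooted counts when $t=\lceil r/2\rceil$. Our main result says that it nevertheless gives the right threshold.

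\begin{theorem}\label{thm:main}
Let $t\ge2$.
\begin{enumerate}
\item If $2t-1\le r\le g<R_t$, then no graph on $g$ nodes has an MLE in the graphlet model of order $r$. That is, every support point lies on the boundary of $\PP_{g,r}$.
\item As $t\to\infty$,
\[
R_t\le g^*(2t-1)\le(1+o(1))R_t\qquad\text{and}\qquad R_t\le g^*(2t)\le(6+o(1))R_t .
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item For odd orders the transition is abrupt. Fix $0<\epsilon<1$ and let $t$ be large. With $(1+\epsilon)R_t$ nodes, some network determines all the parameters. With $(1-\epsilon)R_t$ nodes, Lemma \ref{lem:rank} shows that every network leaves at least $(\epsilon^2/2-o(1))R_t^2$ of them undetermined.
\item The elementary bounds mentioned in the Introduction arise as follows. A graph with an MLE contains every graphlet as an induced subgraph, which forces $g\ge(1-o(1))2^{(r-1)/2}$. The disjoint union of all graphlets and $r$ isolated nodes has an MLE, which gives $g^*(r)\le r(k+1)$.
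\end{enumerate}

It is natural to fix the number of nodes and vary the model. Let $r^*(g)$ be the largest order $r\le g$ for which some graph on $g$ nodes has an MLE. The theorem determines $r^*(g)$ exactly outside a set of integers of logarithmic density zero.

\begin{corollary}\label{cor:order}
For all large $t$, we have $r^*(g)=2t$ if $7R_t\le g<R_{t+1}$, and $2t-2\le r^*(g)\le2t$ if $R_t\le g<7R_t$. Consequently, for all large $g$,
\[
r^*(g)=\sqrt{8\log g}+\log\log g+O(1)\qquad\text{and}\qquad g^4<k_{r^*(g)}\le g^{4+o(1)} .
\]
\end{corollary}

The example behind Theorem \ref{thm:main} is a single disconnected graph. From it one obtains many others, including connected ones.

\begin{corollary}\label{cor:many}
Consider the graphlet model of order $r$.
\begin{enumerate}
\item If $g\ge g^*(r)$, any graph in $\G_g$ can be turned into one with an MLE by changing only dyads incident to $g^*(r)$ of its nodes. In particular, if $g^*(r)=o(g)$, then $2^{(1-o(1))\binom g2}$ graphs in $\G_g$ have an MLE.
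\item If $g>r\,g^*(r)$, some connected graph on $g$ nodes has an MLE.
\end{enumerate}
\end{corollary}

\subsection{Computational considerations}

The linear programs of \citet[Appendix C]{FRZ09} decide whether the MLE exists, but they need the vertices or the facets of the convex support. Lemma \ref{lem:rank} gives a necessary condition that needs neither. One forms the $g\times R_t$ matrix with rows $z_v(x)$ and computes its kernel. By the proof of the lemma, each nonzero vector in the kernel yields an explicit direction of recession. Full column rank does not guarantee an MLE for a particular graph. However, by Theorem \ref{thm:main}, for odd $r$ no other test can rule out an asymptotically larger range of network sizes.

The example also separates the likelihood from the pseudo-likelihood. The latter is the product of the conditional probabilities of the dyads, so it depends on $\theta$ only through $\binom g2$ linear forms. For $r=r^*(g)$ it is therefore constant along a subspace of dimension $(1-o(1))k$, even at graphs whose likelihood has a unique maximizer.

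\section{The Example, with Application to Samples of Networks}\label{sec:example}

We construct a small family of graphs whose subgraph counts have those of the uniform random graph, in expectation, in their linear span. The reason that a small family suffices is the following. Map an $r$-node graph $H$ into a random graph, and multiply the signs of the dyads onto which the edges of $H$ fall. The expectation is zero unless every dyad is used an even number of times. In that case the nodes of $H$ that do not share their image are pairwise non-adjacent, and the remaining nodes have at most $r/2$ images. So we only need to list all graphs on at most $r/2$ nodes. We call these \emph{cores}. The other nodes are supplied by a \emph{periphery} of algebraic form.

\subsection{Cores and Peripheries}

\begin{definition}
For graphs $C$ and $D$, the graph $X(C,D)$ consists of $C$ and one further node $(U,v)$ for each $U\subseteq V(C)$ and $v\in V(D)$. The neighbors of $(U,v)$ in $C$ are the nodes of $U$. The nodes $(U,v)$ and $(U',v')$ are adjacent if and only if $v$ and $v'$ are adjacent in $D$.
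\end{definition}

Thus $X(C,D)$ has $|C|+2^{|C|}|D|$ nodes, and $X(C,\emptyset)=C$. Let $\mathcal{S}=\{\emptyset,K_1,2K_1,K_2\}$ be the set of graphs with at most two nodes.

\begin{definition}
For $S\in\mathcal{S}$ and integers $a,b,\ell\ge0$, the graph $D(S,a,b,\ell)$ has two kinds of nodes. There are $a$ nodes of the first kind for each pair $(v,p)\in V(S)\times\mathbb{F}_2^\ell$, and we give them the additional label $q=0\in\mathbb{F}_2^\ell$. There are $b$ nodes of the second kind for each pair $(p,q)\in\mathbb{F}_2^\ell\times\mathbb{F}_2^\ell$. Two nodes of the first kind are adjacent if and only if their labels $v,v'$ are adjacent in $S$. Any other two nodes are adjacent if and only if $\langle p,q'\rangle+\langle p',q\rangle=1$ in $\mathbb{F}_2$.
\end{definition}

Fix $r$. For $s\le2$, let $\D_s$ consist of the graphs in $\mathcal{S}$ with at most $s$ nodes. For $3\le s\le r$, let
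\[
\D_s=\{D(S,a,b,\ell)\colon S\in\mathcal{S},\ 0\le a,b\le r,\ 0\le\ell\le s\}.
\]
Our family is
\[
\X_r=\{X(C,D)\colon 0\le |C|\le r/2,\ D\in\D_{r-2|C|}\},
\]
with one core $C$ from each isomorphism class. It contains $\emptyset$. The largest cores are by far the most numerous, and they receive the smallest peripheries.

\begin{lemma}\label{lem:size}
Every member of $\X_r$ has at most $m_r=r4^{r+1}$ nodes. The total number of nodes is at most $(1+o(1))R_t$ if $r=2t-1$, and at most $(6+o(1))R_t$ if $r=2t$. The number of members is at most $(1+o(1))u_h$ if $r=2h$, and at most $(2+o(1))u_h$ if $r=2h+1$.
\end{lemma}

\begin{proposition}\label{prop:span}
Let $Y$ be uniformly distributed on $\G_r$. There are real numbers $c_X$ such that
\[
\E\,T_H(Y)=\sum_{X\in\X_r}c_X\,T_H(X)\qquad\text{for every graph $H$ with $|H|\le r$.}
\]
\end{proposition}

The coefficients $c_X$ may be negative, and this does no harm. The example for Theorem \ref{thm:main} is the graph $x_r$ formed by the disjoint union of all members of $\X_r$ and $m_r$ further isolated nodes.

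\subsection{Models with Disconnected Subgraphs}

The \emph{full model of order $r$} has as statistics all $T_H$ such that $2\le|H|\le r$ and $H$ has no isolated node. For $r=g$ it is the exchangeable model of \citet{LRS18}. For an independent sample of networks, the MLE exists if and only if the average of their statistics is interior to the convex support. Let $n^*(g,r)$ be the least size of a sample from $\G_g$ that has an MLE.

\begin{theorem}\label{thm:sample}
Let $h=\lfloor r/2\rfloor$. Then $n^*(g,r)\ge u_h$ for all $g\ge r$. As $r\to\infty$, uniformly in $g\ge m_r$,
\[
n^*(g,r)\le(1+o(1))u_h\ \text{ for even $r$},\qquad n^*(g,r)\le(2+o(1))u_h\ \text{ for odd $r$}.
\]
\end{theorem}

In this model, then, larger networks cannot make up for a sample of fewer than $u_h$ of them. The number of networks needed is again about the fourth root of the number of parameters.

\section{Discussion}\label{sec:disc}

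We have located the point at which the convex support of a graphlet model loses its last interior support point. Beyond it, the extended exponential family is needed for every observation, and sparsity plays no role. Up to it, some networks have an MLE, although the number of parameters can exceed the square of the number of dyads.

We have not determined the leading constant of $g^*(r)$ for even $r$, or that of $n^*(g,r)$ for odd $r$. Our upper bounds are asymptotic, and the example is wasteful for small $r$. They also concern the most favorable network. For a uniformly random graph, Theorem \ref{thm:main} shows that the MLE is lost no later than order $r^*(g)+1$, and we do not know whether it is lost much earlier. Finally, our results concern the existence of the MLE and make no claim about its accuracy.

\section{Appendix A: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:indep}}]
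Given a nontrivial combination $\sum c_HT_H$, choose $H$ with $c_H\ne0$ and the fewest edges. Evaluate the combination at $H$, padded with isolated nodes. Every other graph without isolated nodes that occurs in $H$ has fewer edges, so the value is $c_H\neq0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rank}}]
Let $H,H'$ be rooted connected graphs with at most $t$ nodes. Grouping pairs of embeddings by their overlap gives
\[
\inj_v(H,y)\,\inj_v(H',y)=\sum_J\inj_v(J,y).
\]
The sum has one term for each partial matching between the non-root nodes of $H$ and those of $H'$. The graph $J$ is obtained by identifying the roots and the matched nodes, and merging parallel edges. Each $J$ is connected and has at most $2t-1\le r$ nodes. Moreover, $\sum_v\inj_v(J,y)$ is a fixed positive multiple of $T_J(y)$, which is the constant $g$ if $|J|=1$. Hence, for every symmetric $R_t\times R_t$ matrix $M$,
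\[
Q_M(y):=\sum_{v=1}^g\langle z_v(y),Mz_v(y)\rangle=\gamma_M-\langle d_M,T(y)\rangle,\qquad y\in\G_g,
\]
where $\gamma_M\in\mathbb{R}$ and $d_M\in\mathbb{R}^k$ depend linearly on $M$.

Suppose that $c\ne0$ is orthogonal to every $z_v(x)$, and let $M=cc^\top$. Then $Q_M\ge0$ on $\G_g$ and $Q_M(x)=0$, so $d_M\in N(x)$. Choose a rooted graph $H$ with $c_H\ne0$ and the fewest edges. Let $y$ be $H$ padded with isolated nodes, and let $v$ be its root. Any other rooted connected graph that embeds at $v$ has fewer edges. Therefore $\langle c,z_v(y)\rangle=c_H\,\inj_v(H,y)\ne0$ and $Q_M(y)>0$. So $Q_M$ is not constant, $d_M\ne0$, and $x$ has no MLE.

For the second claim, consider only vectors $c$ supported on the rooted graphs counted by $R'_t$. Those orthogonal to every $z_v(x)$ form a space of dimension $\kappa\ge R'_t-g$. The corresponding matrices $cc^\top$ span a space of dimension $\binom{\kappa+1}{2}$. It suffices to show that $M\mapsto d_M$ is injective on this space.

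Let $H,H'$ be two of these rooted graphs. The only term $J$ with $2t-1$ nodes comes from the empty matching. Deleting its root leaves two components with $t-1$ nodes each, whereas deleting any other node leaves a component with at least $t$ nodes. So the unrooted graph $J$ determines its root, and then the unordered pair $\{H,H'\}$. Thus the coordinate of $d_M$ indexed by $J$ is a nonzero multiple of $M_{HH'}$, which proves injectivity.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Fewer than $R_t$ vectors cannot span $\mathbb{R}^{R_t}$. Part 1, and with it the lower bounds in part 2, therefore follow from Lemma \ref{lem:rank}.

For the upper bounds, note that $m_r=o(R_t)$. By Lemma \ref{lem:size}, it is enough to show that $x_r$ has an MLE. Let $d\in N(x_r)$, and put $f(y)=\langle d,T(y)\rangle$ for graphs $y$ of any size. By (\ref{eq:add}), $f$ is additive over disjoint unions. It vanishes on graphs without edges.

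Any graph $y$ with at most $m_r$ nodes can be placed on the extra isolated nodes of $x_r$. This changes $f$ by $f(y)$, and $x_r$ is a maximizer, so
\begin{equation}\label{eq:neg}
f(y)\le0\qquad\text{whenever }|y|\le m_r .
\end{equation}
Deleting from $x_r$ the edges of one member $X\in\X_r$ changes $f$ by $-f(X)$, so $f(X)\ge0$. Since $|X|\le m_r$, it follows that $f(X)=0$ for all $X\in\X_r$. Proposition \ref{prop:span} now gives $\E f(Y)=0$. By (\ref{eq:neg}), $f$ must vanish on all of $\G_r$, and Lemma \ref{lem:indep} yields $d=0$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:order}}]
Let $R_t\le g<R_{t+1}$, with $t$ large. Part 1 of Theorem \ref{thm:main} gives $r^*(g)\le2t$. Part 2 gives $g^*(2t)\le7R_t$ and $g^*(2t-2)\le7R_{t-1}\le R_t$. This proves the first statement.

By (\ref{eq:count}), $\log g=t^2/2-t\log t+O(t)$. Hence $\sqrt{2\log g}=t-\log t+O(1)$ and $\log\log g=2\log t+O(1)$, which gives the formula for $r^*(g)$. Finally, for $r=2t+O(1)$,
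\[
\log k_r=2t^2-2t\log t+O(t)=4\log g+2t\log t+O(t).
\]
The excess over $4\log g$ is positive for large $t$, and it is $o(\log g)$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:many}}]
Let $g_0=g^*(r)$, and let $x_0\in\G_{g_0}$ have an MLE. For any graph $x'$ on $g-g_0$ nodes, (\ref{eq:add}) gives $\PP_{g_0,r}+T(x')\subseteq\PP_{g,r}$. So $x_0\sqcup x'$ has an MLE, which proves part 1.

For part 2, fix a connected graph $x'$ on $g-rg_0$ nodes and one of its nodes $o$. For $y\in\G_{g_0}$, form $\widehat y$ from $y\sqcup x'$ by joining each node of $y$ to $o$ through a path with $r-1$ new inner nodes. Then $\widehat y$ is connected and has $g$ nodes.

The subgraphs of $\widehat y$ that use no edge of $y$ do not depend on $y$. A connected subgraph with at most $r$ nodes that uses an edge of $y$ cannot reach $o$. It therefore consists of a connected subgraph $K$ of $y$ and initial segments of the paths at the nodes of $K$. The number of choices of segments that produce a copy of $H$ depends only on the isomorphism types of $K$ and $H$. It is 1 if $K\cong H$, and 0 for every other $K$ with $|K|\ge|H|$.

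Thus $T(\widehat y)$ is an affine function of $T(y)$ whose linear part is triangular with unit diagonal. This affine bijection maps $\PP_{g_0,r}$ into $\PP_{g,r}$, and so maps interior points to interior points. Hence $\widehat{x}_0$ has an MLE.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:size}}]
The family $\D_s$ has at most $4(r+1)^3$ members, each with at most $3r4^s$ nodes. A member of $\X_r$ whose core has $j$ nodes therefore has at most $4r\,2^j4^{r-2j}\le m_r$ nodes.

Let $t=\lceil r/2\rceil$. The cores with $j\le t-2$ contribute a total number of nodes that is at most
\[
O(r^4)\sum_{j\le t-2}u_j2^j4^{r-2j}=O(r^4\,2^tu_{t-2})=O(r^4R_{t-1})=o(R_t).
\]
Here the sum is of the order of its last term because $u_{j+1}/u_j\to\infty$, and $R_{t-1}/R_t=O(t2^{-t})$ by (\ref{eq:count}).

If $r=2t-1$, the remaining cores have $j=t-1$ and peripheries $\emptyset$ and $K_1$. They contribute
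\[
u_{t-1}\bigl(2(t-1)+2^{t-1}\bigr)\sim R_t .
\]
If $r=2t$, the remaining cores have $j=t-1$ with peripheries in $\mathcal{S}$, or $j=t$ with periphery $\emptyset$. They contribute
\[
u_{t-1}\bigl(4(t-1)+5\cdot2^{t-1}\bigr)+tu_t\sim6R_t .
\]

Finally, with $h=\lfloor r/2\rfloor$, the number of members is at most $u_h|\D_{r-2h}|+O(r^3u_{h-1})$. The last term is $o(u_h)$, while $\D_0$ has one member and $\D_1$ has two.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:span}}]
We use the notation and the lemmas of Appendix B. Let $L$ be the linear span of the functions $w(\cdot,X)$, $X\in\X_r$, on graphs with at most $r$ nodes. We claim that
\begin{equation}\label{eq:claim}
A_j[\chi]\in L\qquad\text{for all }j\ge0\text{ and all }\chi\in\Xi .
\end{equation}
For $j>r/2$ this is trivial, because $A_j[\chi]=0$. For $j\le r/2$ we use induction on $j$.

Let $\chi\in\Xi$ and $s=r-2j$. By Lemma \ref{lem:interp}, there is $\chi'\in\Xi$ that agrees with $\chi$ on graphs with at most $s$ nodes and is a linear combination of the functions $\chi_{j,D}$, $D\in\D_s$. The first property gives $A_j[\chi']=A_j[\chi]$. The second, together with Lemma \ref{lem:avg}, gives $M_j[\chi']\in L$. By Lemma \ref{lem:tri},
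\[
j!\,A_j[\chi]=M_j[\chi']-\sum_{j'<j}\ \sum_{i\ge0}(j)_{j'+i}\,A_{j'}[\partial_i\chi'] ,
\]
and each $\partial_i\chi'$ belongs to $\Xi$. The double sum is empty if $j=0$, and otherwise it lies in $L$ by induction. This proves (\ref{eq:claim}).

Now apply Lemma \ref{lem:avg} with $j=r$ and $D=\emptyset$. It gives $\E\,w(\cdot,Y)=M_r[\chi_{r,\emptyset}]$, and $\chi_{r,\emptyset}=w(\cdot,\emptyset)\in\Xi$. By Lemma \ref{lem:tri} and (\ref{eq:claim}), this function lies in $L$. So there are numbers $c_X$ with
\[
\E\,w(H,Y)=\sum_{X\in\X_r}c_X\,w(H,X)\qquad\text{for all }|H|\le r .
\]
By Lemma \ref{lem:basis}, the same identity holds with $T_H$ in place of $w(H,\cdot)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sample}}]
In this proof $T$ is the vector of statistics of the full model. It is unchanged by adding isolated nodes.

There are $u_h$ graphs with at most $h$ nodes and no isolated node, counting $\emptyset$. If a sample has fewer than $u_h$ members, some nontrivial combination $\phi$ of the counts of these graphs vanishes on the whole sample. By Lemma \ref{lem:indep}, $\phi$ is not identically zero on $\G_g$. Grouping pairs of subgraphs by their union shows that $\phi^2=\gamma-\langle d,T\rangle$ for some $\gamma$ and $d$. Then $d\ne0$, and every member of the sample maximizes $\langle d,T\rangle$. So the sample average lies on the boundary.

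Conversely, let $g\ge m_r$, and take as the sample the members of $\X_r$, each padded with isolated nodes. Suppose that the sample average maximizes $\langle d,\cdot\rangle$ over the convex support. Then every member of the sample maximizes $f=\langle d,T\rangle$ over $\G_g$. The sample contains the graph without edges, so the maximum is $0$. Thus $f\le0$ on $\G_r$ and $f=0$ on $\X_r$. Proposition \ref{prop:span} gives $\E f(Y)=0$, so $f=0$ on $\G_r$, and $d=0$ by Lemma \ref{lem:indep}. The sample therefore has an MLE, and Lemma \ref{lem:size} bounds its size.
\end{proof}

\section{Appendix B: Signed Counts}

Throughout this appendix, $H$ and $K$ have at most $r$ nodes and may be disconnected. For nodes $v,v'$ of a graph $x$, let $\sigma_x(v,v')=-1$ if they are adjacent. Let $\sigma_x(v,v')=1$ otherwise, and in particular when $v=v'$. Define
\[
w(H,x)=\sum_{\alpha\colon V(H)\to V(x)}\ \prod_{uu'\in E(H)}\sigma_x(\alpha(u),\alpha(u')),
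\]
where the sum is over all maps. Thus $w(\emptyset,x)=1$, and $w(H,\emptyset)=0$ for $H\ne\emptyset$.

\begin{lemma}\label{lem:basis}
Each $T_H$ is a linear combination of the functions $w(K,\cdot)$ with $|K|\le|H|$. The same coefficients work for graphs of every size.
\end{lemma}

\begin{proof}
The count $T_H(x)$ is a fixed multiple of the number of injective homomorphisms from $H$ to $x$. The number of all homomorphisms is that number plus the numbers of injective homomorphisms from certain quotients of $H$ with fewer nodes. By induction, $T_H$ is a combination of homomorphism counts of graphs with at most $|H|$ nodes. The adjacency indicator of $x$ is $(1-\sigma_x)/2$. Expanding the product over the edges expresses each homomorphism count as a combination of the $w(K,x)$, with $K$ a spanning subgraph.
\end{proof}

Let $B\subseteq V(H)$, and let $\pi$ be a partition of $V(H)\setminus B$ into $|\pi|$ nonempty blocks. We call the pair $(B,\pi)$ \emph{even} if
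\begin{itemize}
\item any two distinct blocks are joined by an even number of edges, and
\item each node of $B$ has an even number of neighbors in each block.
\end{itemize}
For an isomorphism-invariant function $\chi$ on graphs with at most $r$ nodes, and for $j\ge0$, put
\[
M_j[\chi](H)=\sum_{(B,\pi)\text{ even}}(j)_{|\pi|}\,\chi(H[B]),\qquad
A_j[\chi](H)=\sum_{\substack{(B,\pi)\text{ even},\ |\pi|=j\\ \text{no block of size }1}}\chi(H[B]).
\]
In the second sum, $|B|\le r-2j$. So $A_j[\chi]$ depends only on the values of $\chi$ on graphs with at most $r-2j$ nodes, and it is zero for $j>r/2$.

\begin{lemma}\label{lem:avg}
Let $j\ge0$, let $C$ be uniformly distributed on $\G_j$, and let $D$ be any graph. Put $\chi_{j,D}(K)=2^{j|K|}w(K,D)$. Then
\[
\E\,w(H,X(C,D))=M_j[\chi_{j,D}](H).
\]
\end{lemma}

\begin{proof}
A map from $V(H)$ to $X(C,D)$ is specified by the set $B$ of nodes sent outside the core, a map $\alpha\colon V(H)\setminus B\to V(C)$, and a pair $(U_u,v_u)$ for each $u\in B$. Fix $B$ and $\alpha$, and let $\pi$ be the partition into the nonempty fibers of $\alpha$. The edges of $H$ are of three types.

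The signs of the edges inside $B$ depend only on the $v_u$. Summing their product over the $v_u$ gives $w(H[B],D)$.

For $u\in B$ and $c\in V(C)$, let $e(u,c)$ be the number of neighbors of $u$ in $\alpha^{-1}(c)$. The edges from $u$ to $V(H)\setminus B$, summed over $U_u$, contribute
\[
\sum_{U\subseteq V(C)}\ \prod_{c\in U}(-1)^{e(u,c)}=\prod_{c\in V(C)}\bigl(1+(-1)^{e(u,c)}\bigr).
\]
This is $2^j$ if all the $e(u,c)$ are even, and $0$ otherwise.

Only the edges of $H-B$ depend on $C$. Those inside a block have sign $1$, and the dyads of $C$ have independent uniform signs. So the product has expectation $1$ if any two blocks are joined by an even number of edges, and $0$ otherwise.

Finally, exactly $(j)_{|\pi|}$ maps $\alpha$ give the partition $\pi$.
\end{proof}

Let $\mathcal{I}_i(K)$ be the collection of $i$-element sets of isolated nodes of $K$, and define
\[
\partial_i\chi(K)=\sum_{I\in\mathcal{I}_i(K)}\chi(K-I).
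\]
Let $\Xi$ be the linear span of the functions
\[
\xi_{S,n,i}(K)=\mathbf{1}\{|K|=n+i\}\sum_{I\in\mathcal{I}_i(K)}w(K-I,S),\qquad S\in\mathcal{S},\quad n,i\ge0 .
\]
This space is closed under multiplication by any function of $|K|$. It contains $w(\cdot,S)=\sum_n\xi_{S,n,0}$ for each $S\in\mathcal{S}$.

\begin{lemma}\label{lem:tri}
Each $\partial_i$ maps $\Xi$ into itself. For every $\chi$ and every $j\ge0$,
\[
M_j[\chi]=j!\,A_j[\chi]+\sum_{j'<j}\ \sum_{i\ge0}(j)_{j'+i}\,A_{j'}[\partial_i\chi].
\]
\end{lemma}

\begin{proof}
Deleting isolated nodes does not create new ones, so $\partial_i\xi_{S,n,i'}=\binom{i+i'}{i}\xi_{S,n,i+i'}$. This proves the first claim.

Given a pair $(B,\pi)$, let $I$ be the union of the blocks of size 1. Let $\pi'$ consist of the other blocks, and put $B'=B\cup I$. Two single nodes are joined by an even number of edges exactly when they are not adjacent. Hence $(B,\pi)$ is even if and only if $(B',\pi')$ is even and the nodes of $I$ are isolated in $H[B']$. Summing first over $I$ gives
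\[
M_j[\chi]=\sum_{j',i\ge0}(j)_{j'+i}\,A_{j'}[\partial_i\chi].
\]
Since $(j)_{j'+i}=0$ for $j'+i>j$, the only term left with $j'\ge j$ is $j!\,A_j[\chi]$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $0\le s\le r$, $j\ge0$ and $\chi\in\Xi$. Some linear combination $\chi'$ of the functions $\chi_{j,D}$, $D\in\D_s$, belongs to $\Xi$ and agrees with $\chi$ on all graphs with at most $s$ nodes.
\end{lemma}

\begin{proof}
Multiplication by $2^{j|K|}$ is a bijection of $\Xi$. We may therefore assume that $j=0$, so that $\chi_{j,D}=w(\cdot,D)$.

Suppose first that $s\le2$. Then $w(\cdot,D)\in\Xi$ for each $D\in\D_s$. With rows $K$ and columns $D$ both in the order $\emptyset,K_1,2K_1,K_2$, the matrix of values $w(K,D)$ is
\[
\begin{pmatrix}1&1&1&1\\0&1&2&2\\0&1&4&4\\0&1&4&0\end{pmatrix}.
\]
Its leading principal minors of orders $1$, $2$ and $4$ are $1$, $1$ and $-8$. So any prescribed values on the graphs with at most $s$ nodes can be matched.

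Now let $s\ge3$. It suffices to show that every $\xi_{S,n,i}$ with $n+i\le s$ is in the span of the $w(\cdot,D)$, $D\in\D_s$. Indeed, we can then write $\chi$ as a combination of the $\xi_{S,n,i}$ and obtain $\chi'$ by dropping the terms with $n+i>s$.

For $I\subseteq V(K)$, let $\rho(I)$ be the rank over $\mathbb{F}_2$ of the rows of the adjacency matrix of $K$ indexed by $I$. We claim that, with $0^0=1$,
\begin{equation}\label{eq:poly}
w\bigl(K,D(S,a,b,\ell)\bigr)=\sum_{I\subseteq V(K)}a^{|K|-|I|}\,b^{|I|}\,2^{\ell(|K|+|I|-\rho(I))}\,w(K-I,S).
\end{equation}
To see this, let $I$ be the set of nodes of $K$ sent to nodes of the second kind. The choices among nodes with equal labels give $a^{|K|-|I|}b^{|I|}$. The sign of any two nodes of $D(S,a,b,\ell)$, equal or not, is $(-1)^{\langle p,q'\rangle+\langle p',q\rangle}$, multiplied by $\sigma_S(v,v')$ if both are of the first kind. The sum over the labels $v$ thus gives $w(K-I,S)$. The sum over the labels $p$ and $q$ is
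\[
\sum_{(p_u)_{u\in V(K)}}\ \prod_{u\in I}\ \sum_{q_u\in\mathbb{F}_2^\ell}(-1)^{\langle q_u,\ \sum_{u'\colon uu'\in E(K)}p_{u'}\rangle}.
\]
This equals $2^{\ell|I|}$ times the number of solutions of the equations $\sum_{u'\colon uu'\in E(K)}p_{u'}=0$, $u\in I$. That number is $2^{\ell(|K|-\rho(I))}$, which proves (\ref{eq:poly}).

Fix $\ell\le s$. The right side of (\ref{eq:poly}) is a polynomial of degree at most $r$ in each of $a$ and $b$. Its coefficients are therefore linear combinations of its values at $a,b\in\{0,\ldots,r\}$, with weights that do not depend on $K$. Take the coefficient of $a^nb^i$ and divide it by $2^{\ell(n+2i)}$. It follows that the span contains the function
\[
K\longmapsto\mathbf{1}\{|K|=n+i\}\sum_{I\subseteq V(K),\ |I|=i}(2^{-\ell})^{\rho(I)}\,w(K-I,S).
\]
This is a polynomial of degree at most $i\le s$ in $2^{-\ell}$. Interpolating from $\ell=0,\ldots,s$, again with weights independent of $K$, shows that the span contains its constant term. Since $\rho(I)=0$ exactly when all nodes of $I$ are isolated in $K$, that constant term is $\xi_{S,n,i}$.
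\end{proof}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1978)]{BN78}
Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Bogdan et al.(2019)]{BBS19}
Bogdan, K., Bosy, M. and Skalski, T. (2019). Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.

\bibitem[Chung et al.(1989)]{CGW89}
Chung, F.~R.~K., Graham, R.~L. and Wilson, R.~M. (1989). Quasi-random graphs. \emph{Combinatorica}, 9, 345--362.

\bibitem[Engstr\"om and Nor\'en(2011)]{EN11}
Engstr\"om, A. and Nor\'en, P. (2011). Polytopes from subgraph statistics. arXiv:1011.3552.

\bibitem[Erd\H{o}s et al.(1979)]{ELS79}
Erd\H{o}s, P., Lov\'asz, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, 165--172. Academic Press.

\bibitem[Fienberg, Rinaldo and Zhou(2009)]{FRZ09}
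Fienberg, S.~E., Rinaldo, A. and Zhou, Y. (2009). On the geometry of discrete exponential families with application to exponential random graph models. arXiv:0901.0026.

\bibitem[Frank and Strauss(1986)]{FS86}
Frank, O. and Strauss, D. (1986). Markov graphs. \emph{Journal of the American Statistical Association}, 81, 832--842.

\bibitem[Freedman et al.(2007)]{FLS07}
Freedman, M., Lov\'asz, L. and Schrijver, A. (2007). Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{Journal of the American Mathematical Society}, 20, 37--51.

\bibitem[Handcock(2003)]{H03}
Handcock, M.~S. (2003). Assessing degeneracy in statistical models of social networks. Working Paper 39, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Harary and Palmer(1973)]{HP73}
Harary, F. and Palmer, E.~M. (1973). \emph{Graphical Enumeration}. Academic Press.

\bibitem[Janson(1994)]{J94}
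Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Memoirs of the American Mathematical Society}, 111(534).

\bibitem[Lauritzen et al.(2018)]{LRS18}
Lauritzen, S., Rinaldo, A. and Sadeghi, K. (2018). Random networks, graphical models and exchangeability. \emph{Journal of the Royal Statistical Society, Series B}, 80, 481--508.

\bibitem[Lov\'asz and S\'os(2008)]{LS08}
Lov\'asz, L. and S\'os, V.~T. (2008). Generalized quasirandom graphs. \emph{Journal of Combinatorial Theory, Series B}, 98, 146--163.

\bibitem[Pr\v{z}ulj(2007)]{P07}
Pr\v{z}ulj, N. (2007). Biological network comparison using graphlet degree distribution. \emph{Bioinformatics}, 23, e177--e183.

\bibitem[Rao(1947)]{Rao47}
Rao, C.~R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. \emph{Supplement to the Journal of the Royal Statistical Society}, 9, 128--139.

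\bibitem[Razborov(2007)]{Raz07}
Razborov, A.~A. (2007). Flag algebras. \emph{Journal of Symbolic Logic}, 72, 1239--1282.

\bibitem[Rinaldo et al.(2013)]{RPF13}
Rinaldo, A., Petrovi\'c, S. and Fienberg, S.~E. (2013). Maximum likelihood estimation in the $\beta$-model. \emph{Annals of Statistics}, 41, 1085--1110.

\bibitem[Sah et al.(2024)]{SSZ24}
Sah, A., Sawhney, M. and Zhu, D.~G. (2024). Local limit theorem for joint subgraph counts. arXiv:2412.09535.

\bibitem[Yavero\u{g}lu et al.(2015)]{Y15}
Yavero\u{g}lu, \"O.~N., Fitzhugh, S.~M., Kurant, M., Markopoulou, A., Butts, C.~T. and Pr\v{z}ulj, N. (2015). ergm.graphlets: a package for ERG modeling based on graphlet statistics. \emph{Journal of Statistical Software}, 65(12).

\end{thebibliography}

\end{document}
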